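\documentclass[11pt]{article}

\usepackage[a4paper, margin=2.8cm]{geometry}
\usepackage{amsmath, amssymb}
\usepackage{booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true, linkcolor=blue!50!black, citecolor=blue!50!black]{hyperref}

\newtcolorbox[auto counter]{example}{
  colback=gray!8, colframe=gray!50, boxrule=0.4pt,
  colbacktitle=gray!22, coltitle=black!60,
  fonttitle=\small\scshape, title={example~\thetcbcounter}}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\tQ}{{\lfloor tQ\rfloor}}

\title{Nearly Sorted Degrees: an elementary proof of the\\
leverage curve of the polynomial-degree prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

In 2026 Chernowitz proposed to score a Bayesian learner by its
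\emph{leverage}, the predictive entropy it clears per bit of surprisal it
receives \cite{chernowitz}. The main theorem of that work is a closed form for
the limiting leverage of a prior that grades boolean maps by polynomial degree.
Its proof imports the hard step from coding theory: Reed--Muller codes achieve
capacity on the erasure channel \cite{kkmpsu}. That step was first proved with
sharp-threshold theorems. The simplest proof we know of, Pfister's
\cite{pfister}, applies Finner's inequality to a family of affine subspaces.

This note proves the leverage theorem in full without those tools. We attach a
degree to each question as it arrives, and make three observations:
\begin{enumerate}
  \item Every question order produces the same list of degrees, only permuted.
  \item One extra answer raises the degree of a question by zero or one.
  \item A bounded quantity that grows in small steps has small variance at most
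    times.
\end{enumerate}
It follows that in a random order the degrees arrive nearly sorted, and the
leverage curve can be read off the sorted list.

\section*{Summary of results}

\begin{enumerate}
\item \textbf{Setup.} The model is that of \cite{chernowitz}. There are $Q=2^n$
questions $q\in\cQ=\{0,1\}^n$, with $n\ge1$. They are answered by a map
$\psi:\cQ\to\{0,1\}$ drawn from the learner's prior, and they arrive in an
independent, uniformly random order $q_0,\dots,q_{Q-1}$. With
$\cS_\ell=\{q_0,\dots,q_{\ell-1}\}$, put
\[
  G_{n,\ell}=\E\,H\big(\psi(\cS_\ell)\big),\qquad
  \gamma_{n,\ell}=G_{n,\ell+1}-G_{n,\ell}
  =\E\,H\big(\psi(q_\ell)\mid\psi(\cS_\ell)\big).
\]
Entropies are in bits and are taken with the order fixed; $\E$ then averages
over the order. The \emph{table entropy} is the sum over $q$ of the entropy of
the posterior law of $\psi(q)$. The leverage $\mathcal L_{n,\ell}$ is its
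expected drop over the first $\ell$ answers, divided by their expected total
surprisal.

\item \textbf{The degree prior.} Each map is a unique multilinear polynomial
over $\mathbb F_2$ in the input bits $b_0,\dots,b_{n-1}$. \emph{Class} $d$, the
Reed--Muller code of order $d$, consists of the maps of degree at most $d$. Its
dimension and rate are
\[
  K_d=\sum_{i\le d}\binom ni,\qquad R_{n,d}=K_d/Q,
\]
with $K_{-1}=R_{n,-1}=0$. Draw $R\in[0,1]$ with CDF $F$, let $D$ be the least
$d\ge0$ with $R\le R_{n,d}$, and draw $\psi$ uniformly from class $D$. The
widest gap between consecutive rates is
\[
  \varepsilon_n=2^{-n}\binom{n}{\lfloor n/2\rfloor}\le\frac12,
\]
and $\varepsilon_n=O(n^{-1/2})$ by Stirling's formula.

\item \textbf{The theorem.} \emph{Let $F$ be the CDF of any law on $[0,1]$,
atoms allowed, and let $g(t)=\int_0^t(1-F(x))\,dx$. For the degree prior, as
$n\to\infty$:}
\begin{enumerate}
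  \item \emph{$G_{n,\tQ}/Q\to g(t)$, uniformly in $t\in[0,1]$.}
  \item \emph{$\gamma_{n,\tQ}\to1-F(t)$ at every continuity point $t\in(0,1)$
    of $F$.}
  \item \emph{If $F(0)<1$, then at those points, and at $t=1$,}
  \[
    \mathcal L_{n,\tQ}\;\longrightarrow\;
    L_F(t)=\frac{t+(1-t)F(t)}{\int_0^t\big(1-F(x)\big)\,dx}.
  \]
\end{enumerate}
The condition in (c) excludes only $R\equiv0$, for which the denominator
vanishes.

\item \textbf{A finite-size bound.} All three parts follow from one estimate,
valid for every $n\ge1$ and every such $F$:
\begin{equation}\label{eq:main}
  \int_0^1\big|\gamma_{n,\tQ}-\big(1-F(t)\big)\big|\,dt
  \;\le\;\Delta_n:=7\varepsilon_n^{1/3}+\frac{\log_2(n+1)}{Q}
  \;=\;O(n^{-1/6}).
\end{equation}
\end{enumerate}

\section{The degree of a question}\label{sec:degree}

Suppose the questions in $\cS$ have been answered, and $q\notin\cS$ is next. A
\textbf{separator} is a map that is $0$ on $\cS$ and $1$ at $q$. The indicator
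of $q$ is one, so we may define the \textbf{degree of $q$ after $\cS$},
\[
  \delta(q\mid\cS):=\text{the least degree of a separator}\;\in\{0,\dots,n\}.
\]
The notion is borrowed from the algebraic geometry of finite point sets
\cite{gkr}. Along a question order we write
$\delta_\ell=\delta(q_\ell\mid\cS_\ell)$.

\subsection{The same list in every order}

Let $\psi_d$ be uniform on class $d$. If $\delta(q\mid\cS)\le d$, the class
contains a separator. Adding it permutes the class, keeps the answers on $\cS$
and flips the answer at $q$, so that answer is conditionally a fair bit. If
$\delta(q\mid\cS)>d$, two members of the class that agree on $\cS$ also agree at
$q$, since otherwise their sum would be a separator. Hence
\begin{equation}\label{eq:bit}
  H\big(\psi_d(q)\mid\psi_d(\cS)\big)=\mathbf 1\big[\delta(q\mid\cS)\le d\big].
\end{equation}
Sum this along a question order. By the chain rule the left sides add up to
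$H(\psi_d)=K_d$, so in \emph{every} order
\begin{equation}\label{eq:count}
  \#\{\ell:\delta_\ell\le d\}=K_d,\qquad 0\le d\le n.
\end{equation}
This is a discrete form of the area theorem \cite{akt}. Read for all $d$ at
once, it says that the order can only permute the list
$\delta_0,\dots,\delta_{Q-1}$.

\begin{example}
Take $n=3$. Any three questions are affinely independent, so the list opens with
$0,1,1$. The remaining $1$ goes to the first question off the plane through
$q_0,q_1,q_2$. That is $q_3$, unless $q_3=q_0\oplus q_1\oplus q_2$. The last
question has only its own indicator as a separator, and takes the $3$.
\begin{center}
\begin{tabular}{c cccccccc}
\toprule
probability & $\delta_0$ & $\delta_1$ & $\delta_2$ & $\delta_3$ & $\delta_4$
  & $\delta_5$ & $\delta_6$ & $\delta_7$\\
\midrule
$4/5$ & 0 & 1 & 1 & 1 & 2 & 2 & 2 & 3\\
$1/5$ & 0 & 1 & 1 & \textbf{2} & \textbf{1} & 2 & 2 & 3\\
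\bottomrule
\end{tabular}
\end{center}
The list is at most one swap away from sorted.
\end{example}

\subsection{One more answer}

What happens when another question $x\ne q$ joins $\cS$? Some bit $b_i$ tells $x$
from $q$, so one of the literals $b_i$ and $1-b_i$ is $0$ at $x$ and $1$ at $q$.
Multiplying a separator for $\cS$ by this literal gives a separator for
$\cS\cup\{x\}$. Conversely, a separator for the larger set serves for the
smaller. Therefore
\begin{equation}\label{eq:step}
  \delta(q\mid\cS)\;\le\;\delta\big(q\mid\cS\cup\{x\}\big)
  \;\le\;\delta(q\mid\cS)+1.
\end{equation}
We also need one symmetry. Negating input bits preserves the degree of a map, so
any question can be moved to the origin:
\begin{equation}\label{eq:shift}
  \delta(q\mid\cS)=\delta(0\mid\cS\oplus q).
\end{equation}

\section{A random order}\label{sec:random}

\subsection{Small steps, small variance}

Let $f$ be a real function on the subsets of a finite set $\cU$, such that
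adding an element always raises $f$ by an amount in $[0,\varepsilon]$. Let
$\cV_\ell$ be a uniformly random $\ell$-subset of $\cU$, and put
$\mu_\ell=\E f(\cV_\ell)$. We claim that
\begin{equation}\label{eq:var}
  \Var f(\cV_\ell)\;\le\;\varepsilon\,\ell\,(\mu_\ell-\mu_{\ell-1}),
  \qquad 1\le\ell\le|\cU|.
\end{equation}
For independent samples this is a standard consequence of the Efron--Stein
inequality \cite{efronstein,blm}. For subsets we give a direct induction on
$\ell$.

Pick $X$ uniformly from $\cV_\ell$. Then $X$ is uniform on $\cU$, and given
$X=x$ the set $\cV_\ell$ is uniform among the $\ell$-sets containing $x$. Such a
set can be made from $\cV_{\ell-1}$ by adding a single element: add $x$ if it is
missing, and otherwise add a uniformly random missing element. The outcome is
uniform because the rule treats all elements other than $x$ alike. So
$Z:=\E[f(\cV_\ell)\mid X]-\mu_{\ell-1}$ lies in $[0,\varepsilon]$. In particular
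$\mu_\ell\ge\mu_{\ell-1}$, and
\[
  \Var\E\big[f(\cV_\ell)\mid X\big]\;\le\;\E Z^2\;\le\;\varepsilon\,\E Z
  \;=\;\varepsilon\,(\mu_\ell-\mu_{\ell-1}).
\]
For $\ell=1$ this is the claim. For $\ell\ge2$, apply the induction hypothesis
to $f(\,\cdot\,\cup\{x\})$ on $\cU\setminus\{x\}$:
\[
  \Var\big(f(\cV_\ell)\mid X=x\big)\le\varepsilon\,(\ell-1)
  \Big(\E\big[f(\cV_\ell)\mid x\in\cV_\ell\big]
      -\E\big[f(\cV_{\ell-1})\mid x\in\cV_{\ell-1}\big]\Big).
\]
Averaged over $x$, the right side is
$\varepsilon(\ell-1)(\mu_\ell-\mu_{\ell-1})$. The law of total variance adds the
two bounds and gives \eqref{eq:var}.

\subsection{Sorting}

To compare degrees with time, convert them to rates:
\[
  Y_\ell:=R_{n,\delta_\ell-1}\in[0,1],\qquad 0\le\ell<Q.
\]
The set $\cS_\ell\oplus q_\ell$ is a uniform $\ell$-subset of
$\cU=\cQ\setminus\{0\}$. So by \eqref{eq:shift}, $Y_\ell$ has the law of
$f(\cV_\ell)$ for the function $f(\cV)=R_{n,\delta(0\mid\cV)-1}$. By
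\eqref{eq:step} this $f$ grows in steps between $0$ and $\varepsilon_n$. The
means $\mu_\ell=\E Y_\ell$ are therefore nondecreasing. Since $Y_0=0$ and
$\ell<Q$, the bounds \eqref{eq:var} telescope:
\begin{equation}\label{eq:total}
  \sum_{\ell=0}^{Q-1}\Var Y_\ell
  \;\le\;\varepsilon_nQ\sum_{\ell=1}^{Q-1}(\mu_\ell-\mu_{\ell-1})
  \;\le\;\varepsilon_nQ.
\end{equation}

Let $y_0\le\dots\le y_{Q-1}$ be the list $Y_0,\dots,Y_{Q-1}$ sorted. By
\eqref{eq:count} it is not random: $y_\ell=R_{n,d-1}$ for
$K_{d-1}\le\ell<K_d$. In every question order,
\[
  \sum_\ell y_\ell^2=\sum_\ell Y_\ell^2
  \qquad\text{and}\qquad
  \sum_\ell\mu_\ell\,y_\ell\;\ge\;\sum_\ell\mu_\ell\,Y_\ell .
\]
The second relation is the rearrangement inequality: the weights $\mu_\ell$ are
nondecreasing, so putting an inverted pair in order cannot lower the sum. Taking
expectations of both relations, and then using \eqref{eq:total},
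\[
  \sum_\ell\E(Y_\ell-y_\ell)^2
  \;=\;2\sum_\ell\big(\E Y_\ell^2-\mu_\ell\,y_\ell\big)
  \;\le\;2\sum_\ell\big(\E Y_\ell^2-\mu_\ell^2\big)
  \;\le\;2\varepsilon_nQ.
\]
For $t\in[0,1)$, the number $y_\tQ$ is $t$ rounded down to the nearest rate, so
it lies within $\varepsilon_n$ of $t$. With $(a+b)^2\le2a^2+2b^2$ we conclude
that
\begin{equation}\label{eq:sorted}
  \int_0^1\E\big(Y_\tQ-t\big)^2\,dt
  \;\le\;4\varepsilon_n+2\varepsilon_n^2\;\le\;5\varepsilon_n.
\end{equation}
In words, the question asked at time $t$ typically has a degree whose rate is
close to $t$. This estimate takes the place of the capacity theorem.

\section{The thermodynamic limit}

\subsection{The finite law}\label{sec:finite}

We first rederive the exact law of \cite{chernowitz}. This subsection applies to
any prior on maps into a fixed finite answer alphabet.

The surprisals of the first $\ell$ answers add up to the surprisal of the string
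$\psi(\cS_\ell)$, whose mean is $G_{n,\ell}$. After those answers the asked
questions carry no entropy. The next question $q_\ell$ is uniform among the
other $Q-\ell$, so the mean table entropy is $(Q-\ell)\gamma_{n,\ell}$. Thus,
whenever $G_{n,\ell}>0$,
\begin{equation}\label{eq:finite}
  \mathcal L_{n,\ell}
  =\frac{\gamma_{n,0}-(1-\ell/Q)\,\gamma_{n,\ell}}{G_{n,\ell}/Q},
  \qquad
  \frac{G_{n,\ell}}Q=\int_0^{\ell/Q}\gamma_{n,\lfloor xQ\rfloor}\,dx,
\end{equation}
where the subtracted term is absent at $\ell=Q$. The increments are
nonincreasing in $\ell$. Indeed, dropping $\psi(q_0)$ from the conditioning in
$\gamma_{n,\ell+1}$ cannot lower the entropy, and what results is
$\gamma_{n,\ell}$.

Now suppose that $\gamma_{n,0}\to\eta_0$, that
$\gamma_{n,\lfloor xQ\rfloor}\to\gamma(x)$ for almost every $x$ and at
$x=t\in(0,1)$, and that $\int_0^t\gamma>0$. Bounded convergence in
\eqref{eq:finite} then gives the general limit of \cite{chernowitz},
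\[
  \mathcal L_{n,\tQ}\longrightarrow
  \frac{\eta_0-(1-t)\gamma(t)}{\int_0^t\gamma(x)\,dx}.
\]
It remains to find the increments of the degree prior.

\subsection{The increment}

As in \cite{chernowitz}, we reveal the class label $D$ and pay for it in mutual
information. By \eqref{eq:bit},
\begin{equation}\label{eq:label}
  \gamma_{n,\ell}=\Pr(\delta_\ell\le D)+J_\ell,\qquad
  J_\ell:=\E\,I\big(D;\psi(q_\ell)\mid\psi(\cS_\ell)\big)\ge0.
\end{equation}
The chain rule gives $\sum_\ell J_\ell=I(D;\psi)\le\log_2(n+1)$.

By the definition of $D$, the event $\delta_\ell\le D$ holds when $R>Y_\ell$ and
fails when $R<Y_\ell$. So for any $h>0$ it agrees with the event $R>t$ whenever
$|Y_\ell-t|\le h<|R-t|$. Since $\Pr(R>t)=1-F(t)$, Markov's inequality yields
\[
  \big|\Pr(\delta_\ell\le D)-\big(1-F(t)\big)\big|
  \;\le\;\Pr\big(|R-t|\le h\big)+\frac{\E(Y_\ell-t)^2}{h^2}.
\]
Set $\ell=\tQ$ and integrate over $t\in[0,1)$. The first term contributes at
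most $2h$, whatever the law of $R$. The second contributes at most
$5\varepsilon_n/h^2$, by \eqref{eq:sorted}. The label term in \eqref{eq:label}
adds $Q^{-1}\sum_\ell J_\ell$. Choosing $h=\varepsilon_n^{1/3}$ proves
\eqref{eq:main}.

\subsection{The leverage curve}

For part (a), the integral in \eqref{eq:finite} and the bound \eqref{eq:main}
give
\[
  \big|G_{n,\tQ}/Q-g(t)\big|\le\Delta_n+1/Q,\qquad 0\le t\le1.
\]

For part (b), let $0<h<\min(t,1-t)$. A nonincreasing function takes at $t$ a
value between its averages over $[t,t+h]$ and $[t-h,t]$. So \eqref{eq:main}
implies
\begin{equation}\label{eq:squeeze}
  1-F(t+h)-\frac{\Delta_n}h\;\le\;\gamma_{n,\tQ}
  \;\le\;1-F(t-h)+\frac{\Delta_n}h .
\end{equation}
Let $n\to\infty$, and then $h\to0$.

For part (c), note that $\delta_0=0$, so the first answer is a fair bit in every
class and $\gamma_{n,0}=1$. If $F(0)<1$, right continuity makes $g(t)>0$ for all
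$t>0$. Substituting (a) and (b) into \eqref{eq:finite},
\[
  \mathcal L_{n,\tQ}\;\longrightarrow\;
  \frac{1-(1-t)\big(1-F(t)\big)}{g(t)}\;=\;L_F(t).
\]
At $t=1$ only (a) is needed. This completes the proof of the theorem.

The statements that accompany the theorem in \cite{chernowitz} follow directly.
\begin{itemize}
  \item \textbf{Endpoints.} Since $g(1)=\E R$, we have $L_F(1)=1/\E R$. If
    $F(0)=0$ and $F$ has a finite right derivative there, then $g(t)/t\to1$ as
    $t\to0$, so $L_F(0^+)=1+F'(0)$.
  \item \textbf{Every profile occurs.} Given a nonincreasing
    $\gamma:(0,1)\to[0,1]$, take $F(x)=1-\gamma(x^+)$ on $[0,1)$ and $F(1)=1$.
    By (b) the increments converge to $\gamma$ wherever it is continuous.
  \item \textbf{Occam ordering.} A map of degree $e$, with constants counted as
    degree $0$, has weight $\sum_{d\ge e}\Pr(D=d)\,2^{-K_d}$. If every class has
    positive probability, this is positive and strictly decreasing in $e$.
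\end{itemize}

\section{Discussion}

\subsection{The imported theorem as a special case}

The bound \eqref{eq:squeeze} holds at each $n$ for every $F$, so $F$ may vary
with $n$. Take the point mass at $R_{n,d_n}$, which makes $\psi$ uniform on
class $d_n$, and suppose $R_{n,d_n}\to r\in(0,1)$. Then $\gamma_{n,\tQ}$ tends
to $1$ for $0<t<r$ and to $0$ for $r<t<1$. The second limit is the bitwise
capacity statement that \cite{chernowitz} takes from \cite{kkmpsu}.

\subsection{Earlier proofs}

Kudekar et al.\ \cite{kkmpsu} combine double transitivity of the code with a
sharp-threshold theorem for monotone boolean functions. Reeves and Pfister
\cite{reevespfister,pfisterreeves} and Abbe and Sandon \cite{abbesandon}
restrict the code to affine subspaces, check that its rate barely changes, and
control the dependence between overlapping restrictions. We owe to that line of
work the idea that nearby Reed--Muller codes, having nearly equal rates, can
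force a sharp transition.

Pfister \cite{pfister} gives the most economical version of it. He takes all
affine subspaces of a suitable codimension through the target bit, and bounds the
rates of the restricted codes. The chain rule gives a weak estimate of the bit
from each subspace. After counting how often each coordinate is used, he merges
the estimates by Finner's generalization of H\"older's inequality. To reach the
leverage theorem from there, one still has to pass from independent erasures to
a fixed number of questions, recover the side $t<r$ from the area theorem, and
average over the classes.

The present proof keeps the chain rule and the fact that $\varepsilon_n\to0$.
The subspaces, their rates and their overlaps are replaced by multiplication
with one literal, in \eqref{eq:step}. Finner's inequality is replaced by the law
of total variance, in \eqref{eq:var}. The argument never leaves the random
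question order, and \eqref{eq:sorted} covers all classes and both sides of each
transition at once.

The cost is in the error terms. We get $O(n^{-1/6})$, which suffices for the
leverage but says nothing about block errors or noisy channels; \cite{pfister}
handles both. Hassani, Kudekar, Mondelli and Urbanke \cite{hkmu} locate the
erasure transition far more precisely, by a much longer argument. They also bound
a variance, that of the \emph{time} at which a bit is settled at a fixed degree.
We bound the variance of the \emph{degree}, measured as a rate, at a fixed time.
In that direction the small steps \eqref{eq:step} are immediate.

\end{document}
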